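\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Exact Solution of the Security Index Problem Beyond Total Unimodularity}
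\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The security index of a measurement is the least number of meters that must be corrupted to alter it without detection. Sou, Sandberg and Johansson proved that one $l_1$ minimization computes this index when the measurement matrix is totally unimodular. This paper treats all rational matrices whose circuit imbalance is at most an arbitrary fixed constant. These include all integer matrices with bounded subdeterminants. The main result is a deterministic algorithm, built from restricted $l_1$ minimizations, that finds an exact optimal solution in time $2^{O(s^3)}$ times a polynomial, where $s$ is the index. The degree of the polynomial does not depend on $s$. Under the exponential time hypothesis, exponential dependence on $s$ is necessary already for circuit imbalance two. The proof uses no graph structure and no decomposition theorem.
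\end{abstract}

\begin{IEEEkeywords}
State estimation, security index, cardinality minimization, circuit imbalance, fixed-parameter tractability.
\end{IEEEkeywords}

\section{Introduction}
The operator of a power network learns its state from remote meters, and checks the readings against a model of the network. An attacker who corrupts several readings consistently with the model passes this check \cite{LNR09}. The security index \cite{STJ10} of a meter is the size of the smallest such attack that involves it. The meters with small indices are the ones that need protection, so it is the small indices that one most wants to know exactly.

Computing an index is a cardinality minimization problem, and it is NP-hard \cite{HJJSS14}. With $m$ meters and index $s$, exhaustive search examines about $m^{s-1}$ sets of meters. For general matrices the problem is W[1]-hard with parameter $s$ \cite{DJOOW23}, so the exponent of $m$ is expected to grow with $s$ for every algorithm.

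Better exact methods rely on structure. Sou, Sandberg and Johansson \cite{SSJ13} proved that $l_1$ relaxation is exact for totally unimodular matrices, which covers networks with no injection meters. Minimum cut methods handle fully measured networks \cite{HJJSS14,YOTI15}. Running times of the form $f(s)$ times a polynomial, called \emph{fixed-parameter} running times, are known for matrices with two nonzero entries per row \cite{DJOOW23}. They are also known for a version with several targets on regular matroids \cite{FGLS18} and on binary matroids that are close to graphic or cographic ones \cite{FGLSZ19}. To our knowledge, no such algorithm was known for the class that comes next after total unimodularity, namely the integer matrices with all subdeterminants in $\{0,\pm1,\pm2\}$.

This paper shows that the problem has a fixed-parameter algorithm for \emph{every} fixed bound on the subdeterminants. It suffices to bound a smaller quantity, the circuit imbalance, which equals one in the setting of \cite{SSJ13}. Beyond that setting a single $l_1$ minimization is only approximate. We show that many $l_1$ minimizations, each restricted to a suitable set of meters, together reveal enough partial sums of an optimal solution to assemble it. The cost in $s$ cannot be made polynomial unless P $=$ NP.

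{\bf Outline:} Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states the problem and the main result, and Section~\ref{sec:related} places them among earlier work. Section~\ref{sec:proof} contains the algorithm and its proof. Section~\ref{sec:example} gives a small example.

\section{State Estimation and the Security Index}\label{sec:model}

\subsection{Measurement model}
In the DC power flow model, the vector $\theta\in\R^n$ of phase angles produces the noiseless readings $H\theta$, where
\begin{equation}\label{eq:H}
H=\begin{bmatrix} PDB^T\\ QBDB^T\end{bmatrix}\in\R^{m\times n}.
\end{equation}
Here $B$ is the incidence matrix of the network without the row of the reference bus, and $D$ is the diagonal matrix of reciprocal line reactances. The matrices $P$ and $Q$ select the metered line flows and the metered bus injections. We write $H(\cI,:)$ and $H(:,\cJ)$ for the submatrices with row set $\cI$ and column set $\cJ$.

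\subsection{Unobservable attacks and the security index}
Adding a vector $Hx$ to the readings leaves the least squares residual unchanged, so a residual test cannot detect it. The attack corrupts $\|Hx\|_0$ meters, where $\|\cdot\|_0$ counts nonzero entries. Suppose that the meters in a set $\cI$ are protected. The security index of meter $k$ is the minimum of $\|Hx\|_0$ subject to $H(k,:)x=1$ and $H(\cI,:)x=0$. Multiplying rows of $H$ by nonzero constants preserves the index and only rescales the optimal solutions.

\section{Problem Statement and Main Result}\label{sec:main}

\subsection{Problem statement}
Given $A\in\Q^{m\times n}$, a row index $k$ and a set $\cI$ of row indices, consider
\begin{equation}\label{opt:l0}
\begin{array}{cl}
\mathop{\rm minimize}\limits_{x\in\R^n} & \|Ax\|_0\\
\textrm{subject to} & A(k,:)x=1,\quad A(\cI,:)x=0.
\end{array}
\end{equation}
The optimal value is denoted by $s^\star$. For totally unimodular $A$, this is the problem solved in \cite{SSJ13}.

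A nonzero vector of a subspace of $\R^m$ is \emph{elementary} if no nonzero vector of the subspace has its support strictly inside that of the given vector. An elementary vector is determined by its support up to scaling, and the elementary vectors span the subspace.

Scale each elementary vector of the range of $A$ so that its entries are integers with greatest common divisor one. The largest absolute value of an entry that occurs is the \emph{circuit imbalance} $\bar\kappa(A)$. In \cite{ENV22} it is called the max-circuit imbalance of the range. If $A$ is an integer matrix whose subdeterminants are at most $\Delta$ in absolute value, then $\bar\kappa(A)\le\Delta$ (see the Appendix). In particular, nonzero totally unimodular matrices have $\bar\kappa(A)=1$.

\subsection{$l_1$ relaxation}
The $l_1$ relaxation of (\ref{opt:l0}) minimizes $\|Ax\|_1$ under the same constraints. If they are feasible, both problems have optimal solutions for which $Ax$ is elementary. When $\bar\kappa(A)\le\kappa$, the nonzero entries of such a vector $Ax$ have absolute values in $[1/\kappa,\kappa]$. Hence such an optimal solution of the relaxation satisfies
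\begin{equation}\label{eq:approx}
\|Ax\|_0\le\kappa\|Ax\|_1\le\kappa^2s^\star .
\end{equation}
For $\kappa=1$ this routine estimate gives the exactness found in \cite{SSJ13}. For $\kappa=2$ exactness fails, as Section~\ref{sec:example} shows.

\subsection{Statement of main result}
\begin{theorem}\label{thm:main}
Fix an integer $\kappa\ge1$. There is a deterministic algorithm that, given an instance of (\ref{opt:l0}) with $\bar\kappa(A)\le\kappa$, either reports infeasibility in polynomial time or returns an optimal solution in time
\begin{equation}\label{eq:time}
2^{O((s^\star)^3)}\; m^{O(\kappa^{10})}\;{\rm size}(A)^{O(1)} .
\end{equation}
Here ${\rm size}(A)$ is the encoding length of $A$. The first hidden constant depends only on $\kappa$, and the other two are absolute.
\end{theorem}

\begin{corollary}\label{cor:classes}
Problem (\ref{opt:l0}) can be solved exactly in time $2^{O((s^\star)^3)}$ times a polynomial in each of the following cases.
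\begin{enumerate}
\item[(a)] $A$ is an integer matrix whose subdeterminants are at most a fixed $\Delta$ in absolute value.
\item[(b)] $A$ is the matrix $H$ in (\ref{eq:H}), there are at most $q$ injection meters, and each injection row is a multiple of an integer vector of $l_1$ norm at most $\rho$, where $q$ and $\rho$ are fixed positive integers. The topology, the other reactances, the flow meters and the protected set are arbitrary.
\end{enumerate}
\end{corollary}

The next statement explains why (\ref{eq:time}) is not polynomial in $s^\star$. It is proved in the Appendix, as is the corollary.

\begin{proposition}\label{prop:hard}
Problem (\ref{opt:l0}) is NP-hard for integer matrices with all subdeterminants in $\{0,\pm1,\pm2\}$. Under the exponential time hypothesis, it cannot be solved in time $2^{o(s^\star)}{\rm size}(A)^{O(1)}$ for the matrices with $\bar\kappa(A)\le2$.
\end{proposition}

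\begin{remark}
The problem is therefore polynomial for $\kappa=1$ by \cite{SSJ13}, NP-hard but fixed-parameter tractable for each fixed $\kappa\ge2$, and W[1]-hard when $\kappa$ is unrestricted. For fixed $\kappa$, all indices of size $O((\log m)^{1/3})$ are found in polynomial time.
\end{remark}

\begin{remark}
The algorithm is given the bound $\kappa$, but neither $s^\star$ nor any structural description of $A$. The constants in (\ref{eq:time}) are large. The theorem is a complexity result, and no claim of practical speed is made.
\end{remark}

\section{Related Work}\label{sec:related}

\subsection{Scope of the circuit imbalance assumption}\label{sec:scope}
Subspaces whose elementary vectors have restricted entries were studied by Lee \cite{Lee90}, and \cite{ENV22} is a survey. The assumption is strictly weaker than a bound on the subdeterminants. For instance, let $A$ be an integer matrix whose rows have $l_1$ norm at most two. After deleting dependent columns, an elementary vector $Ax$ is determined up to scaling by equations of the forms $x(i)=0$ and $x(i)=\pm x(j)$. The sign vector of $x$ solves the same equations, so $\bar\kappa(A)\le2$. Yet such a matrix can have determinant $2^{n/2}$.

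Corollary~\ref{cor:classes}(b) relaxes the assumption in \cite{SSJ13} that no injection is metered. The results of \cite{HJJSS14,YOTI15} apply at the other extreme, where the lines are fully metered. Arbitrary placements of arbitrarily many injection meters are not covered here.

\subsection{Relationship with parameterized algorithms}
The closest results are those on Space Cover, which asks for a smallest set of matroid elements that spans given targets. Problem (\ref{opt:l0}) is the case of one target. Fomin, Golovach, Lokshtanov and Saurabh \cite{FGLS18} solve Space Cover on regular matroids in time single-exponential in the solution size, using Seymour's decomposition. With Zehavi \cite{FGLSZ19}, they give fixed-parameter algorithms for binary matroids presented as low-rank perturbations of graphic matroids, and for their duals. These results allow many targets, which Theorem~\ref{thm:main} does not. However, a binary matroid that is representable over the reals is regular \cite{Oxley11}. So for problem (\ref{opt:l0}) they reach no matroid beyond those of \cite{SSJ13}.

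Dabrowski, Jonsson, Ordyniak, Osipov and Wahlstr\"om \cite{DJOOW23} minimize the number of violated equations in a linear system. Over $\Q$ they prove fixed-parameter tractability for two variables per equation, which includes the example of Section~\ref{sec:scope}, and W[1]-hardness for three. Homogenization transfers the hardness to (\ref{opt:l0}). Theorem~\ref{thm:main} puts no limit on the number of nonzero entries in a row.

Several ingredients of our proof are borrowed. The final recursion is modelled on the Steiner tree algorithm of Dreyfus and Wagner \cite{DW71}. Isolating a small unknown set by hashing is the idea behind color coding \cite{AYZ95} and randomized contractions \cite{CCHPP16}, and our hash family is the powering construction of \cite{AGHP92}. The arithmetic facts in Lemma~\ref{lem:basic} are standard (cf.\ \cite{Lee90,ENV22}). Lemma~\ref{lem:spike}(b) is a version for circuit imbalance of the exclusion of large spikes, which Paat, Stallknecht, Walsh and Xu \cite{PSWX22} proved for bounded subdeterminants. The new steps are Lemmas~\ref{lem:grow}, \ref{lem:dim} and \ref{lem:list}.

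\subsection{Relationship with compressed sensing and integer programming}
Recovery conditions such as restricted isometry \cite{CT05} force the sparsest solution to be unique and to minimize the $l_1$ norm. Neither property is assumed here. Minimizing (\ref{opt:l0}) over all $k$ gives the spark, or girth, problem \cite{Til19,GK18}. An algorithm for that problem does not determine the index of a prescribed meter. Integer programs with subdeterminants at most two are polynomially solvable \cite{AWZ17}. Proposition~\ref{prop:hard} shows that the cardinality objective behaves differently.

\section{Proof of the Main Result}\label{sec:proof}

\subsection{Definitions}
By Gaussian elimination, compute $C\in\Q^{r\times m}$ that contains an $r\times r$ identity submatrix and satisfies
\[
\ker C=\{Ax : A(\cI,:)x=0\}.
\]
Every elementary vector of $\ker C$ is elementary in the range of $A$. Let $c_1,\dots,c_m$ be the columns of $C$. For a set $\cX$ of column indices, $\spn{\cX}$ is the real span of its columns, and $\cX$ is \emph{independent} if these columns are linearly independent. A \emph{circuit} is a minimal dependent set. The linear relation on a circuit is elementary, so it can be written with nonzero integer coefficients in $[-\kappa,\kappa]$.

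Problem (\ref{opt:l0}) asks for a smallest set $\cS$ with $k\notin\cS$ and $c_k\in\spn{\cS}$. For such a set, $\cS\cup\{k\}$ is a circuit of size $s^\star$, and an optimal $x$ is obtained by solving a linear system. Infeasibility and the case $c_k=0$ are recognized in polynomial time, so assume that $s^\star\ge2$ is finite.

Let $s\ge2$ be a trial value for $s^\star$, and let $p$ be the least prime greater than $\kappa$. Put
\begin{equation}\label{eq:const}
\begin{gathered}
\nu=2\kappa^2,\qquad \delta=\nu(\nu+1),\qquad \Lambda=\kappa!,\\
t_1=\kappa\Lambda s,\qquad t_2=2\kappa\Lambda t_1,\qquad N=(2\nu+3)t_2 .
\end{gathered}
\end{equation}
For fixed $\kappa$, the last three numbers are $O(s)$. Let $\Q_\kappa$ be the set of fractions $a/b$ with integers $|a|\le\kappa$ and $1\le b\le\kappa$. Then $|\Q_\kappa|\le\nu+1$ and $\Q_\kappa\subseteq\Lambda^{-1}\mathbb{Z}$.

\begin{definition}\label{def:comp}
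Let $\cJ$ be independent. A vector $w\in\spn{\cJ}$ is identified with its coordinates $(w(e))_{e\in\cJ}$ in the columns of $\cJ$. Supports and elementary vectors in a subspace $W\subseteq\spn{\cJ}$ refer to these coordinates. On the union of the supports of the vectors of $W$, call two indices related if the support of some elementary vector of $W$ contains both. This is an equivalence relation \cite[Section~4.1]{Oxley11}. Its classes $\cJ_1,\dots,\cJ_q$ are the {\bf components} of $W$, and $W$ is {\bf connected} if $q=1$. Since elementary vectors span $W$, it is the direct sum of the connected subspaces $W\cap\spn{\cJ_i}$.
\end{definition}

\begin{definition}\label{def:robust}
A nonzero $w\in\R^r$ is {\bf $t$-robust} if, for every $\cX$ with $|\cX|\le N$ and $w\in\spn{\cX}$, there is a set $\cD$ with
\[
|\cD|\le t\quad\textrm{and}\quad\spn{\cD}\cap\spn{\cX}=\R w .
\]
A set $\cX$ for which this fails is a {\bf witness} for $w$.
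\end{definition}

Nonzero multiples of columns are $1$-robust, and $t_1$-robust vectors are $t_2$-robust. As a guide, suppose that $C$ is the incidence matrix of a graph. Then the difference of two vertices joined by many short internally disjoint paths is robust.

\begin{definition}\label{def:tame}
A finite set of vectors in a real vector space is {\bf $\kappa$-bounded} if, whenever a member is written as a combination of linearly independent members, all coefficients lie in $\Q_\kappa$. A set $Z$ of vectors is {\bf tame} if there is a $\kappa$-bounded set $Z'$ such that every nonzero member of $Z$ is a scalar multiple of a member of $Z'$.
\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The columns of $C$ form a $\kappa$-bounded set.
\item[(b)] The columns have well-defined reductions $\bar c_e\in\F_p^r$, and every set of columns has the same rank over $\F_p$ as over $\R$.
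\item[(c)] Let $w$ be a nonzero vector that is not a multiple of a column. Let $\cD$ and $\cD'$ be inclusion-minimal sets whose spans contain $w$, with $\spn{\cD}\cap\spn{\cD'}=\R w$. Then $\cD$ and $\cD'$ are disjoint and their union is a circuit.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) A nontrivial expansion of a column in independent columns is the relation on a circuit, divided by one of its coefficients.

(b) Since $C$ contains an identity matrix, its entries lie in $\Q_\kappa$ and can be reduced modulo $p$. By Cramer's rule, exchanging one column of a basis to obtain another basis multiplies the determinant by a nonzero element of $\Q_\kappa$. Such an element is nonzero modulo $p$. Every basis is reached from the identity by such exchanges. So the bases, and hence the ranks, are the same over both fields.

(c) Both sets are independent. A common index would give a nonzero column in $\R w$, so they are disjoint. Their union has rank $|\cD|+|\cD'|-1$, and thus carries a unique relation up to scaling. That relation is the difference of the two expansions of $w$, and it has full support by minimality.
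\end{IEEEproof}

\subsection{The algorithm}\label{sec:alg}
The algorithm uses a family $\Psi$ of linear maps $\F_p^r\to\F_p^{4N+1}$ with the following property:
\begin{quote}
(H) For any set of at most $p^{4N}$ nonzero vectors, some $\psi\in\Psi$ maps none of them to zero.
\end{quote}
To construct it, let $\mathbb{K}$ be the smallest finite field of characteristic $p$ with at least $rp^{4N+1}$ elements. Fix a surjective $\F_p$-linear map $\pi:\mathbb{K}\to\F_p^{4N+1}$, and take the maps
\[
\psi_{\xi,\eta}(v)=\pi\Big(\eta\sum_{i=1}^r v(i)\,\xi^{i-1}\Big),\qquad \xi,\eta\in\mathbb{K}.
\]
For $v\ne0$ the sum vanishes for at most $r-1$ values of $\xi$. So the fraction of pairs $(\xi,\eta)$ with $\psi_{\xi,\eta}(v)=0$ is at most $(r-1)/|\mathbb{K}|+p^{-4N-1}<p^{-4N}$, and (H) follows by a union bound. The family has at most $m^22^{O(s)}$ members, and $\mathbb{K}$ can be constructed by exhaustive search in time polynomial in $|\mathbb{K}|$.

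Let $\sigma\in\{s,2t_1\}$ and $\psi\in\Psi$. A \emph{growth step} applied to a set $\cT$ is specified by an integer vector $a\in[-\kappa,\kappa]^{\cT}$ and a subspace $Y\subseteq\F_p^{4N+1}$ of dimension at most $\sigma$. It forms $\cF=\{e:\psi(\bar c_e)\in Y\}$ and solves
\begin{equation}\label{opt:l1}
\begin{array}{cl}
\mathop{\rm minimize}\limits_{y\in\R^{\cF}} & \|y\|_1\\
\textrm{subject to} & C(:,\cF)\,y=C(:,\cT)\,a .
\end{array}
\end{equation}
If (\ref{opt:l1}) is feasible, a fixed polynomial-time linear programming method returns an optimal basic solution. Its support $\cD$ is independent. If $|\cD|\le\kappa\Lambda\sigma$, the step replaces $\cT$ by $\cT\cup\cD$. In all other cases $\cT$ is unchanged.

Let $\bG_\sigma(\cT_0)$ be the family of all sets obtained from $\cT_0$ by choosing one $\psi\in\Psi$ and then applying any sequence of at most $\sigma$ growth steps with that $\psi$. It includes $\cT_0$, and all its members contain $\cT_0$. For the trial value $s$, the algorithm proceeds as follows.
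\begin{enumerate}
\item Let $\bT_1$ be the union of the families $\bG_{2t_1}(\cK)$ over all sets $\cK$ with $|\cK|\le\nu\delta+2$.
\item Let $\bT_2$ be the union of the families $\bG_s(\cT_0)$ over all unions $\cT_0$ of at most $\delta+1$ members of $\bT_1$.
\item For each $\cT\in\bT_2$, choose a maximal independent subset $\cT'$. Put into a list $\bL$ all vectors $C(:,\cT')y$ such that $\Lambda y$ is an integer vector and $\|y\|_\infty\le\kappa^2s$.
\item Let $\bL_1=\{\lambda c_e: e\ne k,\ \lambda=\pm1,\dots,\pm\kappa\}$. For $j=2,\dots,s-1$ let
\begin{equation}\label{eq:dp}
\bL_j=\bL\cap\bigcup_{0<i<j}(\bL_i+\bL_{j-i}).
\end{equation}
With each vector of $\bL_j$, store one expression of it as a sum of $j$ members of $\bL_1$. The trial succeeds if some $\bL_j$ with $j\le s-1$ contains a nonzero multiple of $c_k$.
\end{enumerate}
The values $s=2,3,\dots$ are tried in turn. The first success supplies the output.

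\subsection{Proof}
The proof has three parts. Growth steps break known vectors into robust ones (Lemma~\ref{lem:grow}). A connected piece of an optimal solution involves only a bounded number of robust vectors (Lemma~\ref{lem:dim}). Finally, Step~1 finds all the robust vectors that are needed (Lemma~\ref{lem:list}).

\begin{lemma}\label{lem:grow}
Let $\sigma\in\{s,2t_1\}$ and $t=\kappa\Lambda\sigma$. For every set $\cT_0$ and every independent $\cJ$ with $|\cJ|\le\sigma$, there is $\cT\in\bG_\sigma(\cT_0)$ such that all elementary vectors of $\spn{\cT}\cap\spn{\cJ}$ are $t$-robust.
\end{lemma}
\begin{IEEEproof}
Consider the nonzero vectors $w\in\spn{\cJ}$ that have integer coordinates in $[-\kappa,\kappa]$ and are not $t$-robust. For each of them fix a witness $\cX_w$, and put $\cX_w'=\cX_w\cup\supp w$. The spans over $\F_p$ of all the sets $\cX'_w$ together contain at most
\[
(2\kappa+1)^\sigma p^{N+\sigma}\le p^{4N}
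\]
vectors, because $2\kappa+1\le p^2$ and $\sigma\le N$. By (H), some $\psi\in\Psi$ is injective on each of these spans. Fix this $\psi$.

Let $\cT$ be any set such that $W=\spn{\cT}\cap\spn{\cJ}$ has an elementary vector $w$ that is not $t$-robust. We show that some growth step increases $\dim W$. Since $\dim W\le\sigma$, this proves the lemma.

Put $\cJ'=\supp w$. As $w$ is elementary,
\begin{equation}\label{eq:line}
\spn{\cT}\cap\spn{\cJ'}=\R w .
\end{equation}
The vector $w$ is not a multiple of a column. Apply Lemma~\ref{lem:basic}(c) to $\cJ'$ and a minimal subset of $\cT$ that spans $w$. It shows that $w$ can be scaled so that its coordinates in $\cJ'$ are integers in $[-\kappa,\kappa]$ and, at the same time, $w=C(:,\cT)a$ with an integer vector $a\in[-\kappa,\kappa]^{\cT}$. In particular, $\cX_w$ is defined.

Take the growth step with this $a$ and with $Y$ spanned by the vectors $\psi(\bar c_e)$, $e\in\cJ'$. Then $\cJ'\subseteq\cF$. Over $\F_p$, the map $\psi$ sends the span of $\cF$ into $Y$ and is injective on the span of $\cX'_w$. Hence these two spans intersect exactly in the span of $\cJ'$. The dimension of the intersection is determined by the ranks of $\cF$, $\cX'_w$ and $\cF\cup\cX'_w$. Lemma~\ref{lem:basic}(b) therefore gives, over $\R$,
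\begin{equation}\label{eq:skew}
\spn{\cF}\cap\spn{\cX'_w}=\spn{\cJ'} .
\end{equation}

The expansion of $w$ in $\cJ'$ is feasible for (\ref{opt:l1}), so the computed solution has $\|y\|_1\le\kappa\sigma$. Extend its support $\cD$ to a basis of columns. The vector $w$ is an integer combination of columns, so its coordinates in this basis lie in $\Lambda^{-1}\mathbb{Z}$ by Lemma~\ref{lem:basic}(a). Thus $|\cD|\le\Lambda\|y\|_1\le t$, and the step adds $\cD$ to $\cT$.

The space $\spn{\cD}\cap\spn{\cX_w}$ contains $w$. Since $\cX_w$ is a witness, it also contains some $u\notin\R w$. By (\ref{eq:skew}) we have $u\in\spn{\cJ'}$, and then $u\notin\spn{\cT}$ by (\ref{eq:line}). So $\dim W$ increases.
\end{IEEEproof}

The next three lemmas restrict the ways in which robust vectors can overlap.

\begin{lemma}\label{lem:spike}
\begin{enumerate}
\item[(a)] The image of a tame set in the quotient by the span of some of its members is tame.
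\item[(b)] Let $v,a_1,\dots,a_q$ be linearly independent, and let
\[
a_0=\sum_{i=1}^q a_i+\gamma_0v,\qquad b_i=a_i+\gamma_iv\quad(1\le i\le q),
\]
where $\gamma_1,\dots,\gamma_q\ne0$. If the set of all these vectors is tame, then $q\le\nu$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $Z'$ be the $\kappa$-bounded set given by Definition~\ref{def:tame}.

(a) The subspace that is factored out has a basis in $Z'$. Together with this basis, an expansion in independent images of members of $Z'$ lifts to an expansion in independent members of $Z'$. So the image of $Z'$ is $\kappa$-bounded.

(b) Assume $q\ge1$. For every $U\subseteq\{1,\dots,q\}$,
\[
a_0=\sum_{i\in U}b_i+\sum_{i\notin U}a_i+\Big(\gamma_0-\sum_{i\in U}\gamma_i\Big)v
\]
is an expansion in independent vectors. Rescale the vectors to members of $Z'$. This multiplies the coefficient of $v$ by a nonzero factor that does not depend on $U$, and the result lies in $\Q_\kappa$. So the sums $\sum_{i\in U}\gamma_i$ take at most $\nu+1$ values. They take at least $q+1$ values, namely zero, the partial sums of the positive $\gamma_i$, and the partial sums of the negative $\gamma_i$.
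\end{IEEEproof}

\begin{lemma}\label{lem:realize}
Let $|\cX|\le(\nu+3)t_2$, and let $u_1,\dots,u_{\nu+1}\in\spn{\cX}$ be $t_2$-robust. Then these vectors and the columns of $\cX$ together form a tame set.
\end{lemma}
\begin{IEEEproof}
Put $\cX_0=\cX$. For $i=1,\dots,\nu+1$, choose a minimal $\cD_i$ with $|\cD_i|\le t_2$ and $\spn{\cD_i}\cap\spn{\cX_{i-1}}=\R u_i$, and put $\cX_i=\cX_{i-1}\cup\cD_i$. This is possible because $|\cX_{i-1}|\le N$.

Pick $d_i\in\cD_i$ and let $\cD_i'=\cD_i\setminus\{d_i\}$. Minimality gives $\spn{\cD'_i}\cap\spn{\cX_{i-1}}=\{0\}$. So the sum of $\spn{\cX}$ and all the spaces $\spn{\cD'_i}$ is direct. Factor out the columns of all the sets $\cD'_i$. The quotient map is injective on $\spn{\cX}$, and it sends $u_i$ to a multiple of the image of $c_{d_i}$. By Lemmas~\ref{lem:basic}(a) and \ref{lem:spike}(a), the image of the set in the statement is tame. Injectivity on its span shows that the set itself is tame.
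\end{IEEEproof}

\begin{lemma}\label{lem:star}
Let $\cJ\cup\{e_0\}$ be a circuit of size at most $t_2$, with $e_0\notin\cJ$. Let $f,e_1,\dots,e_q\in\cJ$ be distinct, and let $u_1,\dots,u_q\in\spn{\cJ}$ be $t_2$-robust vectors with
\[
\supp u_i\cap\{f,e_1,\dots,e_q\}=\{f,e_i\}\qquad(1\le i\le q).
\]
Then $q\le\nu$.
\end{lemma}
\begin{IEEEproof}
Otherwise we may assume $q=\nu+1$. By Lemma~\ref{lem:realize}, the $u_i$ and the columns of the circuit form a tame set. Write $c_{e_0}=\sum_{e\in\cJ}\zeta_ec_e$, where every $\zeta_e$ is nonzero. Factor out the columns of $\cJ\setminus\{f,e_1,\dots,e_q\}$. In the quotient, put $v=c_f$, $a_i=\zeta_{e_i}c_{e_i}$ and $a_0=c_{e_0}$. Each $u_i$ is a nonzero multiple of $a_i+\gamma_iv$ for some $\gamma_i\ne0$. This contradicts Lemma~\ref{lem:spike}.
\end{IEEEproof}

The first consequence is a dimension bound that does not depend on $s$.

\begin{lemma}\label{lem:dim}
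Let $\cS\cup\{k\}$ be a circuit of size at most $s$, with $k\notin\cS$. Let $W\subseteq\spn{\cS}$ be connected, and suppose that all its elementary vectors are $t_1$-robust. Then $\dim W\le\delta$.
\end{lemma}
\begin{IEEEproof}
Let $\cJ$ be the component of $W$ and $d=\dim W$. We may assume $|\cJ|\ge2$. Fix $f\in\cJ$. The supports of the elementary vectors that are nonzero at $f$ cover $\cJ\setminus\{f\}$. In a minimal subfamily with this property, each support contains an index of $\cJ\setminus\{f\}$ that lies in no other. By Lemma~\ref{lem:star} the subfamily has at most $\nu$ members, and their supports cover $\cJ$. It now suffices to show, for each member $g$, that the coordinate projection of $W$ onto $\cG=\supp g$ has dimension at most $\nu+1$.

The vectors of $W$ that vanish outside $\cG$ are the multiples of $g$. So there are indices $e_1,\dots,e_{d-1}\notin\cG$ whose coordinate functionals, together with that of $f$, form a basis of the dual space of $W$. Let $g/g(f),w_1,\dots,w_{d-1}$ be the dual basis of $W$. Thus $w_i(f)=0$, $w_i(e_i)=1$, and $w_i(e_j)=0$ for $j\ne i$.

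Suppose that $w_i(f_i)\ne0$ for some $f_i\in\cG$, and put
\[
u_i=g-\frac{g(f_i)}{w_i(f_i)}\,w_i .
\]
This vector is nonzero at $f$ and $e_i$. It vanishes at $f_i$ and at all $e_j$ with $j\ne i$. These $d-1$ coordinate functionals are independent on $W$, because the $e_j$ are independent and vanish on $g$, whereas $g(f_i)\ne0$. So $u_i$ is elementary, and hence $t_1$-robust. By Lemma~\ref{lem:star} there are at most $\nu$ such indices $i$. The projection of $W$ onto $\cG$ is spanned by the projections of $g$ and of these $w_i$.
\end{IEEEproof}

The second consequence is that a robust vector can be found from a bounded number of columns, however many columns are needed to span it.

\begin{lemma}\label{lem:list}
Let $w$ be a $t_1$-robust vector in the span of at most $s$ columns. Then $w\in\spn{\cT}$ for some $\cT\in\bT_1$.
\end{lemma}
\begin{IEEEproof}
All singletons belong to $\bT_1$, so assume that $w$ is not a multiple of a column. Put $q=\nu+1$. Let $\cD_0$ be a minimal set spanning $w$, with $|\cD_0|\le s\le t_1$. By robustness, choose successively minimal sets $\cD_1,\dots,\cD_{q+1}$ of size at most $t_1$ such that
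\[
\spn{\cD_j}\cap\spn{\cD_0\cup\dots\cup\cD_{j-1}}=\R w .
\]
Let $\cX=\cD_0\cup\dots\cup\cD_{q+1}$, so that $|\cX|\le(\nu+3)t_1$. By Lemma~\ref{lem:basic}(c), the sets $\cD_j$ are pairwise disjoint and $\cD_0\cup\cD_j$ is a circuit for $j\ge1$. There are nonzero multiples $\hat c_e$ of the columns such that
\begin{equation}\label{eq:w}
w=\sum_{e\in\cD_j}\hat c_e\qquad(0\le j\le q+1).
\end{equation}
Fix $f_j\in\cD_j$ for each $j$. Counting dimensions shows that $\cX\setminus\{f_1,\dots,f_{q+1}\}$ indexes a basis of $\spn{\cX}$.

For $1\le j\le q$, consider the independent set
\[
\cJ_j=(\cD_0\cup\cD_j)\setminus\{f_0,f_j\}.
\]
Call a vector of $\spn{\cJ_j}$ \emph{$j$-crossing} if it is $t_2$-robust and its support meets both $\cD_0$ and $\cD_j$. Let $\cK_j\subseteq\cD_0\setminus\{f_0\}$ be an inclusion-minimal set that meets the support of every $j$-crossing vector.

\emph{Claim: $|\cK_j|\le\nu\delta$ for some $j\in\{1,\dots,q\}$.}

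Suppose not. By minimality, for each $e\in\cK_j$ there is a $j$-crossing vector $u_{j,e}$ whose support meets $\cK_j$ exactly in $e$. For fixed $j$, any index $f\in\cD_0$ lies in the supports of at most $\nu$ of these vectors. Indeed, if $f\in\cK_j$ it lies in exactly one. If $f\notin\cK_j$, Lemma~\ref{lem:star} applies to the circuit $\cD_0\cup\cD_j$ with $e_0=f_j$.

Choose $e_j\in\cK_j$ uniformly and independently for $1\le j\le q$, and put $u_j=u_{j,e_j}$. For $i\ne j$, conditioning on $e_i$ gives
\[
\Pr[e_i\in\supp u_j]\le\nu/|\cK_j|<1/\delta .
\]
There are $q(q-1)=\delta$ ordered pairs $(i,j)$. So we can fix a choice for which $e_i\in\supp u_j$ holds exactly when $i=j$. In particular, the $e_j$ are distinct. Choose $g_j\in\cD_j\cap\supp u_j$.

By Lemma~\ref{lem:realize}, the vectors $u_1,\dots,u_q$ and the columns of $\cX$ form a tame set. In the basis of $\spn{\cX}$ above, replace each $c_{g_j}$ by $u_j$. The result is again a basis, because $u_j(g_i)\ne0$ exactly when $i=j$. Factor out all its members except $c_{f_0},c_{e_1},\dots,c_{e_q}$.

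In the quotient, the equation $u_j=0$ reads $\hat c_{g_j}=-\lambda_j\hat c_{e_j}$ for some $\lambda_j\ne0$. So (\ref{eq:w}) becomes
\[
\begin{gathered}
\hat c_{f_{q+1}}=w,\qquad -\hat c_{f_0}=\sum_{j=1}^q\hat c_{e_j}-w,\\
\lambda_j^{-1}\hat c_{f_j}=\hat c_{e_j}+\lambda_j^{-1}w\qquad(1\le j\le q).
\end{gathered}
\]
The vectors $\hat c_{f_0},\hat c_{e_1},\dots,\hat c_{e_q}$ are independent in the quotient, and hence so are $w,\hat c_{e_1},\dots,\hat c_{e_q}$. Lemma~\ref{lem:spike} with $v=w$ and $a_j=\hat c_{e_j}$ gives $q\le\nu$. This contradiction proves the claim.

Take $j$ as in the claim. Put $\cK=\cK_j\cup\{f_0,f_j\}$ and $\cJ=\cJ_j\setminus\cK_j$. Then $|\cK|\le\nu\delta+2$ and $|\cJ|\le2t_1$. Lemma~\ref{lem:grow} gives $\cT\in\bG_{2t_1}(\cK)\subseteq\bT_1$ such that all elementary vectors of $W=\spn{\cT}\cap\spn{\cJ}$ are $t_2$-robust. Their supports avoid $\cK_j$, so none of them is $j$-crossing. Each is thus supported within $\cD_0$ or within $\cD_j$. Consequently $W$ is closed under the coordinate projection onto $\cJ\cap\cD_j$.

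By (\ref{eq:w}),
\[
\sum_{e\in\cJ\cap\cD_j}\hat c_e-\sum_{e\in\cJ\cap\cD_0}\hat c_e
=\hat c_{f_0}-\hat c_{f_j}+\sum_{e\in\cK_j}\hat c_e .
\]
This vector lies in $\spn{\cJ}\cap\spn{\cK}\subseteq W$. Its projection onto $\cJ\cap\cD_j$ is $w-\hat c_{f_j}$, which therefore lies in $\spn{\cT}$. Since $f_j\in\cT$, it follows that $w\in\spn{\cT}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
A successful trial expresses $c_k$ through at most $s-1$ other columns. So no trial with $s<s^\star$ succeeds, and a success with $s=s^\star$ gives an optimal solution. It remains to show that this trial succeeds, and to bound the running time.

Let $s=s^\star$, and let $\cS\cup\{k\}$ be a circuit of size $s$ with $k\notin\cS$. Write its relation as $\sum_e z_ec_e=0$ with integers $1\le|z_e|\le\kappa$. For $\cJ\subseteq\cS$ put
\[
v_{\cJ}=\sum_{e\in\cJ}z_ec_e .
\]
By Lemma~\ref{lem:basic}(a), the coordinates of $v_{\cJ}$ in any basis of columns lie in $\Lambda^{-1}\mathbb{Z}$ and have absolute value at most $\kappa^2s$. Extending the set $\cT'$ of Step~3 to a basis, we obtain
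\begin{equation}\label{eq:inL}
v_{\cJ}\in\spn{\cT},\ \cT\in\bT_2\quad\Longrightarrow\quad v_{\cJ}\in\bL .
\end{equation}

Call a nonempty set $\cJ\subseteq\cS$ \emph{simple} if $v_{\cJ}$ is a linear combination of at most $\delta$ vectors of $\spn{\cS}$ that are $t_1$-robust. We prove by induction on $|\cJ|$ that $v_{\cJ}\in\bL_{|\cJ|}$ for every simple $\cJ$. For $|\cJ|=1$ this holds by the definition of $\bL_1$.

Let $|\cJ|\ge2$. Pick $e\in\cJ$ and put $\cJ'=\cJ\setminus\{e\}$. By Lemma~\ref{lem:list}, and because $\{e\}\in\bT_1$, some union $\cT_0$ of at most $\delta+1$ members of $\bT_1$ spans both $v_{\cJ}$ and $c_e$. It then spans $v_{\cJ'}$. Lemma~\ref{lem:grow} gives $\cT\in\bG_s(\cT_0)\subseteq\bT_2$ such that all elementary vectors of $W=\spn{\cT}\cap\spn{\cJ'}$ are $t_1$-robust.

The vector $v_{\cJ'}\in W$ has support $\cJ'$. So the components $\cJ_1,\dots,\cJ_q$ of $W$ partition $\cJ'$, and $v_{\cJ_i}$ lies in $W_i=W\cap\spn{\cJ_i}$. The space $W_i$ is connected, and its elementary vectors are elementary in $W$. By Lemma~\ref{lem:dim}, at most $\delta$ of them span it. Hence $\cJ_i$ is simple, and $v_{\cJ_i}\in\bL_{|\cJ_i|}$ by induction. Now
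\[
v_{\cJ}=v_{\cJ_1}+\dots+v_{\cJ_q}+z_ec_e .
\]
Every partial sum on the right lies in $\spn{\cT}$, and thus in $\bL$ by (\ref{eq:inL}). Repeated use of (\ref{eq:dp}) gives $v_{\cJ}\in\bL_{|\cJ|}$, which completes the induction.

The set $\cS$ is simple, since $v_{\cS}=-z_kc_k$ is a nonzero multiple of a column. So $-z_kc_k\in\bL_{s-1}$, and the trial succeeds.

For the running time, let the constants in expressions involving $s$ depend on $\kappa$. A run of growth steps has $O(s)$ steps, each of which adds $O(s)$ indices. So all sets $\cT$ in Steps~1 and~2 have size $O(s^2)$. A growth step then has $2^{O(s^2)}$ choices of $a$, and at most $p^{(4N+1)\sigma}=2^{O(s^2)}$ choices of $Y$. Each family $\bG_\sigma(\cT_0)$ that occurs is thus generated by at most $m^22^{O(s^3)}$ runs. It follows that
\[
\begin{aligned}
|\bT_1|&\le m^{\nu\delta+4}\,2^{O(s^3)},\\
|\bT_2|&\le m^{(\nu\delta+4)(\delta+1)+2}\,2^{O(s^3)},
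\end{aligned}
\]
and the same bounds hold for the numbers of linear programs solved in the two steps. Each member of $\bT_2$ contributes $2^{O(s^2\log s)}$ vectors to $\bL$. Step~4 examines $O(s^2(|\bL|+|\bL_1|)^2)$ pairs of vectors. Each linear program and each vector operation takes time polynomial in ${\rm size}(A)$ and $s$. Since $\nu\delta^2=O(\kappa^{10})$, summing over $s\le s^\star$ gives (\ref{eq:time}).
\end{IEEEproof}

\section{A Small Example}\label{sec:example}
Let $k=1$, $\cI=\emptyset$ and
\[
A^T=\begin{bmatrix}1&1&1&1&0&0&0&0\\ 2&0&0&0&1&1&1&1\end{bmatrix}.
\]
All subdeterminants lie in $\{0,\pm1,\pm2\}$. The $l_1$ relaxation minimizes $1+3|x(1)|+4|x(2)|$ subject to $x(1)+2x(2)=1$. Its unique solution is $(0,1/2)$, which corrupts five meters. The optimal solution of (\ref{opt:l0}) is $(1,0)$, which corrupts four.

The relations among the columns of $C$ are generated by $c_1+\dots+c_4=0$ and $2c_1+c_5+\dots+c_8=0$, and $p=3$. Consider the growth step from $\cT=\{1,2\}$ with right-hand side $-c_1-c_2$. Take $\psi$ injective, and let $Y$ be spanned by $\psi(\bar c_3)$ and $\psi(\bar c_4)$. Then $\cF=\{3,4\}$, so the columns that misled the relaxation are excluded. The step enlarges $\cT$ to $\{1,2,3,4\}$. Step~4 then finds $-c_1=c_2+c_3+c_4\in\bL_3$, which is the optimal attack.

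\section{Conclusion}
Total unimodularity lets one $l_1$ minimization solve the security index problem. For any fixed bound on the circuit imbalance, a family of restricted $l_1$ minimizations still yields an exact solution, and the superpolynomial part of the cost depends only on the index. The bound is used in three ways. It keeps $l_1$ solutions sparse, it permits hashing over a small field, and it limits the overlap of robust vectors.

Two questions remain open. One is whether $2^{O((s^\star)^3)}$ can be lowered to $2^{O(s^\star)}$, which would match Proposition~\ref{prop:hard}. The other is whether the exponent of $m$ can be made independent of $\kappa$.

\section*{Appendix}

\subsection{Proof of Corollary~\ref{cor:classes}}
(a) Deleting dependent columns preserves the range, so assume that $A$ has rank $n$. The rows on which an elementary vector $Ax$ vanishes have rank $n-1$. Choose $n-1$ independent ones. For each $i$, append $A(i,:)$ to them and take the determinant. These determinants form a nonzero integer vector in the range of $A$. It vanishes on the chosen rows, so it is a multiple of $Ax$. Hence $\bar\kappa(A)\le\Delta$, and Theorem~\ref{thm:main} applies.

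(b) Scale the flow rows to rows of $B^T$, which is totally unimodular. Scale the injection rows to integer vectors of $l_1$ norm at most $\rho$. Laplace expansion along the injection rows bounds every subdeterminant by $\rho^q$ in absolute value. Now apply (a).

\subsection{Proof of Proposition~\ref{prop:hard}}
Finding the fewest edges whose deletion pairwise separates three given vertices $v_1,v_2,v_3$ of a graph is NP-hard \cite{DJPSY94}. Its connection with Space Cover for several targets is noted in \cite{FGLS18,FGLSZ19}. Set $x(v_2)=0$ and take one row $x(u)-x(v)$ for each edge $uv$. Add the target row $x(v_1)$ and the protected row $x(v_1)+x(v_3)$. Without the last row the matrix is totally unimodular, so all subdeterminants lie in $\{0,\pm1,\pm2\}$.

A feasible $x$ takes the values $1,0,-1$ at $v_1,v_2,v_3$. So the edges with nonzero entries in $Ax$ separate these vertices. Conversely, for any separating edge set there is a feasible $x$ that is constant on each component left by its deletion. Thus $s^\star-1$ is the size of a smallest separating set.

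For the second statement, take a loopless multigraph with $M$ edges and maximum cut size $\mu$. Under the exponential time hypothesis, $\mu$ cannot be computed in time $2^{o(M)}$. This follows from the sparsification lemma \cite{IPZ01} and the standard linear-size reduction from 3-SAT.

Use a variable $x_0$, which is also the target row, and a variable $x_v$ for each vertex $v$. Include $\deg v$ copies of each of the rows $x_v-x_0$ and $x_v+x_0$, and one row $x_u+x_v$ for each edge $uv$. By Section~\ref{sec:scope}, $\bar\kappa(A)\le2$. If $x_v\ne\pm1$, then setting $x_v=1$ removes $\deg v$ nonzero entries and creates at most $\deg v$. So some optimal solution has all $x_v=\pm1$, and $s^\star=1+2M+(M-\mu)$. A running time of $2^{o(s^\star)}{\rm size}(A)^{O(1)}$ would therefore give $\mu$ in time $2^{o(M)}$.

\end{document}
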